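\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Or}{\mathrm{O}(r)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\mlin}{m_{\mathrm{lin}}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\step}[1]{\smallskip\noindent\textit{\underline{#1}}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Cost of a Random Gauge:\\ Polynomial Denoisers and Tensor Procrustes\\ for Gaussian Tucker Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

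\begin{document}
\maketitle

\begin{abstract}
A Tucker decomposition is determined only up to a rotation of each mode, and DiffATS removes these rotations before training a diffusion model. We prove that leaving them random has a computational cost. We study third-order tensors with orthonormal factors and $r\times r\times r$ cores built from at most $r^2$ Gaussian tensors. Once the signal-to-noise ratio $s$ is much larger than $1/r$, a linear map denoises the aligned core. The Bayes denoiser still succeeds when all three modes are randomly rotated. However, with probability $0.99$, the best polynomial denoiser of degree up to $c\min\{s^{-2},r\}$ for the rotated data is within squared error $O(s)$ of a fixed linear shrinkage, and it misses most of the signal. This changes what is generated. On a mixture of two tensors, a diffusion sampler that uses the best polynomial denoisers in this range and is exact afterwards asymptotically returns each tensor with probability $1/2$, averaged over the cores, whatever the true weights are. With alignment, the same sampler recovers the weights as the degree grows and the steps shrink. We also give an algorithm whose exponent matches the degree bound. Given a Gaussian core and a rotated copy with Gaussian noise and correlation $\rho$, it aligns them in time $r^{O(\rho^{-4})}$, provided $\rho^4\ge K\log r/r$. Random tensor Procrustes is therefore solvable in polynomial time at every constant correlation.
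\end{abstract}

\section{Introduction}

Diffusion models~\cite{ho} become cheaper when they act on a compact description of the data. For a spatiotemporal tensor, the Tucker decomposition supplies one: a small core and one orthonormal factor per mode. This description has a gauge freedom, because any factor can be rotated if the core is rotated to compensate. Lyu et al.~\cite{diffats} argue that this freedom harms training. Their method, DiffATS, removes it by orthogonal Procrustes (OP) alignment of each factor to an anchor. They support the argument with a scalar example and with ablations. Their theorems show that the aligned representation is less dispersed and topologically faithful, but they do not concern the diffusion model itself.

It is not obvious that a gauge should do any harm. A randomly rotated primitive decodes to the same tensor, so a diffusion model with the exact score generates the correct distribution with or without alignment. Random rotations are also used successfully as data augmentation~\cite{af3}. If there is an obstruction beyond finite-sample effects, it must lie in the difficulty of computing the score. This leads to our question:

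\begin{center}
\textit{Can the Tucker gauge alone turn an easy diffusion problem into a hard one,\\ and how much computation does it take to undo it?}
\end{center}

We answer it for third-order tensors with Gaussian cores, all three modes factored, and a uniformly random gauge. A denoiser for such data has to align a noisy core with the cores it knows. This is a trilinear version of the Procrustes problem, and it has no closed-form solution. We show that it is statistically solvable at signal-to-noise ratio $s\gg1/r$, while polynomials of bounded degree make no progress until $s$ is of constant order. The reverse process has to cross the whole interval between these two scales.

The contributions are the following.
\begin{itemize}[noitemsep]
\item \textbf{A degree barrier.} Score matching over polynomials of degree up to $c\min\{s^{-2},r\}$ learns essentially the score of a fixed Gaussian, even with unlimited data (Thm.~\ref{thm:barrier}). On the aligned core, degree one suffices when the cores span at most $r^2$ dimensions (Prop.~\ref{prop:easy}). A weaker barrier holds for rescaled factors and allows arbitrary computation on them (Thm.~\ref{thm:weights}).
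\item \textbf{A failure of generation.} For a mixture of two tensors, one and the same polynomial model class, loss and sampler recover the mixture weights with alignment and lose them without it (Thm.~\ref{thm:sampler}).
\item \textbf{An algorithm with the matching exponent.} For a known Gaussian core and Gaussian noise, tensor Procrustes at correlation $\rho$ can be solved in time $r^{O(\rho^{-4})}$ when $\rho^4\ge K\log r/r$ (Thm.~\ref{thm:algorithm}). Here $\rho^2=s/(1+s)$. If one of the three rotations is known, polynomial time suffices down to $\rho^2\ge K/r$.
\end{itemize}
The lower bounds are unconditional statements about polynomial denoisers. We do not prove lower bounds for arbitrary neural networks.

\section{Related Works}

\head{Symmetry in Diffusion Models.}
Besides DiffATS~\cite{diffats}, Zhou et al.~\cite{zhou} study canonicalization for molecules. They express the invariant score as a group mixture and show that canonicalization lowers a conditional variance in flow matching. Dym et al.~\cite{dym} show that canonicalization is often necessarily discontinuous. Our results quantify what can be lost by avoiding it.

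\head{Computational Barriers to Denoising.}
Ghio et al.~\cite{ghio} identify first-order phase transitions along the noising path as an obstacle to diffusion sampling. Montanari and Vu~\cite{mv} show how a conjectured gap in denoising leads to nearly optimal drifts that sample incorrectly. Song~\cite{song} gives cryptographic hardness for score estimation. Thm.~\ref{thm:sampler} follows the mechanism of~\cite{ghio,mv}. In our setting the data distribution is simple, the barrier is created by its representation, and we analyze the exact minimizer of the loss. Polynomial degree is a standard measure of hardness in testing~\cite{kwb} and estimation~\cite{sw}. We take from Kunisky, Moore and Wein~\cite{kmw} the idea of treating tensor networks as a nearly orthogonal basis of invariants.

\head{Aligning Random Tensors.}
Chizewer et al.~\cite{cemq} give average-case algorithms for orthogonal tensor isomorphism and for a gapped version of orbit distance. They use the higher-order SVD, and their analysis rests on inverse-polynomial eigenvalue gaps. Their second tensor may be arbitrary. Our noise is Gaussian, but it may be much larger than the signal. For permutations in place of rotations, Ding and Li~\cite{dl} match Gaussian matrices at any constant correlation, and Ding, Du and Li~\cite{ddl} prove low-degree lower bounds by counting invariants. Our spectral matrix is a relative of the Kikuchi matrices of tensor PCA~\cite{wem,hastings,kx} and of symmetric extensions in quantum information~\cite{dps}. Results for tensor PCA do not apply directly, because the noise in our problem has strongly dependent entries. We control it by the method of Haagerup and Thorbj{\o}rnsen~\cite{ht}, in the form given by Pisier~\cite{pisier}.

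\section{Background}\label{sec:background}

Throughout, $K$ and $c$ denote positive absolute constants that may change between occurrences, and $r$ exceeds an absolute constant. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and it is the operator norm for matrices.

\head{Gauge and Alignment.}
For $g=(Q_1,Q_2,Q_3)$ and $\cC\in\RR^{r\times r\times r}$, write $g\cdot\cC=\cC\times_1Q_1\times_2Q_2\times_3Q_3$. Let $U_i\in\RR^{n_i\times r}$ have orthonormal columns. The tensor $\cX=\cC\times_1U_1\times_2U_2\times_3U_3$ has the primitive
\[
x=(\cC,\sqrt w\,U_1,\sqrt w\,U_2,\sqrt w\,U_3).
\]
The weight $w$ sets the relative scale of the blocks, and $w=1$ gives plain orthonormal factors. A \emph{gauge} $g\in\Or^3$ acts by $\cC\mapsto g\cdot\cC$ and $U_i\mapsto U_iQ_i^\top$, which leaves $\cX$ unchanged. Given anchors $U_{i,0}$, OP alignment selects the gauge in which each $U_{i,0}^\top U_i$ is symmetric positive definite~\cite{diffats}. We call such factors \emph{aligned}.

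\head{Data Model.}
A \emph{dictionary} $\cC_1,\dots,\cC_N$ of independent standard Gaussian cores is drawn once. A data point has aligned factors $U_1,U_2,U_3$ and core $\cC(\xi)=\sum_a\xi_a\cC_a$, where $\xi\in\RR^N$ is a unit vector. The joint law of $(\xi,U_1,U_2,U_3)$ is arbitrary, but it does not depend on the dictionary. We compare two encodings of this one distribution of tensors. The \emph{aligned} encoding is $x$. The \emph{random-gauge} encoding is $g\cdot x$, with a fresh Haar-distributed $g\in\Or^3$ for each sample.

\head{Denoisers.}
Let $z$ be the encoded sample. Up to scaling, a diffusion model observes $y=\sqrt s\,z+\zeta$, with $\zeta$ standard Gaussian. We write $z_0$ and $y_0$ for the core blocks. The \emph{risk} of a denoiser $m$ is $\EE\|m(y)-z\|^2$, conditionally on the dictionary. Its \emph{core risk} is the contribution of the core block. The zero denoiser has core risk about $r^3$.

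Let $m_D$ minimize the risk among polynomial maps of degree at most $D$. Its coefficients may depend in any way on $s$ and on the data distribution. By Tweedie's formula, $\sqrt s\,m_D(y)-y$ is the population minimizer of the score-matching loss in the same class.

\section{The Cost of a Random Gauge}

\subsection{Does a Random Gauge Destroy Information?}

We first check that both encodings can be denoised far below unit signal-to-noise ratio.

\begin{proposition}\label{prop:easy}
Let $N\le r^2$ and $s>0$. For the aligned encoding, a linear denoiser has core risk at most $r^3/(rs)$. For the random-gauge encoding, the core risk of the Bayes denoiser, averaged over the dictionary, is at most $Kr^3/\sqrt{rs}$.
\end{proposition}

When $rs\to\infty$, the noisy primitive therefore determines the rotated core up to a vanishing relative error.

\subsection{Polynomial Denoisers Learn Only a Gaussian}

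Let $\gamma_s$ be the centered Gaussian law with independent entries of variance $1+s$ on the core and $1$ on the factors. It is the law of $y$ when the core is white noise and the factors are zero. The corresponding denoiser is
\[
\mlin(y)=\Big(\frac{\sqrt s}{1+s}\,y_0,\,0,\,0,\,0\Big).
\]
On our data, the core risk of $\mlin$ has mean $r^3/(1+s)$ and standard deviation $O(r^{3/2})$ over the dictionary.

\begin{theorem}[Degree barrier]\label{thm:barrier}
Consider the random-gauge encoding with $w\le1$, and let $P_s$ be the law of $y$. Fix $\delta\in(0,1)$. With probability at least $1-\delta$ over the dictionary, the following holds for all $s>0$ and all integers $1\le D\le\min\{c\delta s^{-2},\,r/4\}$:
\[
\EE_{P_s}\|m_D-\mlin\|^2\le\frac{Ks}{\delta},
\qquad
\EE_{\gamma_s}\|m_D-\mlin\|^2\le\frac{Ks}{\delta}.
\]
In particular, no denoiser of degree at most $D$ improves on the core risk of $\mlin$ by more than $Ks/\delta$.
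\end{theorem}

The constants do not depend on $N$, on the dimensions $n_i$, or on the law of the factors. The theorem applies even when the dataset is a single tensor. For $1/r\ll s\ll1$ and $N\le r^2$, the Bayes denoiser improves on $\mlin$ by $(1-o(1))r^3$, whereas these polynomials improve on it by $O(s)$. At $s=r^{-1/2}$, removing alignment raises the required degree from one to at least $cr$.

The proof has two parts. First, the degree-$k$ Hermite component of $P_s$ has squared norm at most about $(Ks\sqrt k)^k$, which is small until $k$ is of order $s^{-2}$. Second, we show that polynomials have comparable norms under $P_s$ and $\gamma_s$. Ordinary hypercontractivity would give this only up to degree $s^{-1}$. We prove that gauge-invariant Hermite polynomials are as hypercontractive as polynomials of half their degree (Lem.~\ref{lem:half}), and this gives $s^{-2}$.

\head{Rescaling the Factors.}
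The noisy factors carry some information about the gauge, and a larger weight $w$ gives them more. The next result allows any weight and any computation on the factors.

\begin{theorem}\label{thm:weights}
Consider the random-gauge encoding with any $w\ge0$, and let $s\ge1/r$ and $D\ge1$. Suppose that a denoiser is a polynomial of degree at most $D$ in $y_0$, with coefficients that are arbitrary measurable functions of the dictionary and the noisy factors. Then its core risk, averaged over the dictionary, is at least
\[
\big(1-KDs(1+sw)^3\big)\,r^3 .
\]
If the three factor subspaces are uniformly distributed in $\RR^n$, independently of each other and of $\xi$, then $w$ may be replaced by $wr/n$.
\end{theorem}

Uniform subspaces are the random subspace model of~\cite{diffats}. Standardizing every entry to unit scale means $w=n$. In that case the barrier persists, for every $n$, at all $s\ge1/r$ with $Ds^4r^3\to0$. For fixed $D$, this covers $r^{-1}\ll s\ll r^{-3/4}$.

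\subsection{The Barrier Changes the Generated Distribution}

A sampler might recover from a poor score at high noise by using a good score later. To test this, we give it the \emph{exact} reverse process after some level $s_*$.

Fix a grid $0=s_0<\dots<s_T=s_*$ with steps $\Delta_j=s_{j+1}-s_j$. Start from $\theta_0=0$ and iterate
\begin{equation}\label{eq:sampler}
\theta_{j+1}=\theta_j+\Delta_j\,m_D(\theta_j/\sqrt{s_j})+\zeta_j .
\end{equation}
Here $m_D$ is trained at level $s_j$, and it equals $\EE z$ when $j=0$. The independent Gaussian noise $\zeta_j$ has variance $\Delta_j+\Delta_j^2/(1+s_j)$ on the core and $\Delta_j$ on the factors. Up to scaling, this is ancestral sampling with the two variance choices of~\cite{ho}. Finally, draw $z$ from its exact posterior given $y=\theta_T/\sqrt{s_*}$, and decode it.

\begin{theorem}[Loss of mixture weights]\label{thm:sampler}
Let $0<w\le1$. Let the data consist of two tensors $\cX_1,\cX_2$ with cores $\cC_1,\cC_2$, common fixed aligned factors, and fixed probabilities $p,1-p\in(0,1)$. Let $\hat p$ be the probability, given the dictionary, that the sampler returns $\cX_1$.
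\begin{enumerate}[label=(\alph*),noitemsep]
\item For the aligned encoding, there are numbers $\varepsilon_D\to0$, depending only on $D$ and $p$, such that for every $r$ and $s_*$ we have $\limsup|\hat p-p|\le\varepsilon_D$ as the mesh of the grid tends to zero.
\item For the random-gauge encoding, let $r\to\infty$ with $rs_*\to\infty$, $Ds_*^2\to0$ and $1\le D\le r/4$. Then $\EE\hat p\to1/2$, uniformly over all grids.
\end{enumerate}
\end{theorem}

For example, take $s_*=r^{-2/3}$ and $D=\lfloor r/4\rfloor$. A tensor that makes up one percent of the data is generated about one percent of the time with alignment. Without alignment, it is generated about half of the time on average.

\subsection{Tensor Procrustes at Every Constant Correlation}\label{sec:algorithm}

We now show how to undo the gauge without using the factors. We are given a standard Gaussian core $\cC$ and
\begin{equation}\label{eq:model}
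\cY=\rho\,g\cdot\cC+\sqrt{1-\rho^2}\,\cW,
\end{equation}
where $g=(Q_1,Q_2,Q_3)\in\Or^3$ is unknown, $\cW$ is standard Gaussian, and $g,\cC,\cW$ are independent. This is the denoising problem for one core, with $\rho^2=s/(1+s)$. The algorithm has four steps and an integer parameter $\ell$.

\step{Step 1: Elimination of the first mode.}
For a tensor $\cT$, let $T_i=r^{-1/2}\cT_{i,:,:}$ be its normalized slices. Let $F$ be the swap operator on $\RR^r\otimes\RR^r$, and set
\[
A(\cT)=r^{-1/2}\sum_{i=1}^r\big(T_i\otimes T_i^\top-F/r\big).
\]
This matrix does not change when the first mode of $\cT$ is rotated.

\step{Step 2: The star matrix.}
Take sites $0,1,\dots,\ell$. Each site has a first and a second register, both equal to $\RR^r$. Each site $j\ge1$ also has a third register $\RR^2$. On the tensor product of all registers, define
\begin{equation}\label{eq:star}
M=\sum_{j=1}^{\ell}A(\cC)_{0j}\otimes A(\cY)_{0j}\otimes E_j .
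\end{equation}
Here $A(\cC)_{0j}$ acts on the first registers of sites $0$ and $j$, and $A(\cY)_{0j}$ acts on their second registers. The operator $E_j$ acts as $E=e_2e_1^\top$ on the third register of site $j$.

\step{Step 3: Rounding.}
Reshape a top left singular vector of $M$ into a matrix whose $r^2$ rows are indexed by site $0$. Take a top left singular vector of that matrix, and reshape it into an $r\times r$ matrix by $a\otimes b\mapsto ba^\top$. Let $\hat Q_2$ be a nearest orthogonal matrix. Obtain $\hat Q_3$ in the same way from a top right singular vector of $M$.

\step{Step 4: One Procrustes sweep.}
For $i=1,2,3$ in turn, choose $\hat Q_i\in\Or$ to maximize $\langle\cY,\hat g\cdot\cC\rangle$, where $\hat g=(\hat Q_1,\hat Q_2,\hat Q_3)$ and the other two matrices are held fixed. Each update is an ordinary OP problem.

\head{Analysis of the Star Matrix.}
Every term of~\eqref{eq:star} has a signal of size $\rho^2$ and noise of constant size. The signals add coherently. The noise terms all act on site $0$ and are far from commuting, so their sum has norm only $O(\sqrt\ell)$. The signal dominates once $\ell$ is a large multiple of $\rho^{-4}$. The noise bound has no logarithmic factor, which is why the running time is polynomial at constant correlation.

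\begin{theorem}[Tensor Procrustes]\label{thm:algorithm}
There are absolute constants $K_0,K_1$ with the following property. In model~\eqref{eq:model}, suppose that $\rho^4\ge K_1\log r/r$, and take $\ell=\lceil K_0\rho^{-4}\rceil$. Then Steps 1--4 take $r^{O(\rho^{-4})}$ arithmetic operations, counting an SVD at cubic cost. With probability at least $1-e^{-r}$, they return $\hat g\in\Or^3$ with
\[
\|\hat g\cdot\cC-g\cdot\cC\|^2\le\frac{Kr^3}{\rho\sqrt r}.
\]
If $Q_1$ is known, the same guarantee can be achieved in $O(r^6)$ operations whenever $\rho^2\ge K_1/r$.
\end{theorem}

For $s\le1$, this error has the order of the Bayes bound in Prop.~\ref{prop:easy}. The running time $r^{O(s^{-2})}$ is the cost of evaluating a general polynomial of degree $O(s^{-2})$ in the core. In this sense it matches Thm.~\ref{thm:barrier}. We do not claim that the algorithm is itself a polynomial of that degree. To our knowledge, no earlier polynomial-time algorithm was known to work at arbitrarily small constant correlation.

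\section{Conclusion and Discussion}

For Gaussian third-order cores, a random Tucker gauge creates a range of noise levels where denoising is statistically easy and low-degree score matching learns almost nothing. A sampler that crosses this range loses the mixture weights, even if it is exact afterwards. OP alignment avoids the problem by fixing the gauge on clean data, where one small SVD per mode is enough.

The barrier needs three free rotations, as the last part of Thm.~\ref{thm:algorithm} shows. The primitives described in the experiments of~\cite{diffats} are matrices or leave one mode unfactored. Our results therefore concern the fully factored ``natural primitive'' of that paper, and they do not account for its ablation numbers. We leave open the optimal degree for $r^{-1}\ll s\ll r^{-1/2}$, the exact threshold for large factor weights, and the extension to cores with decaying spectra.

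\appendix
\section{Proofs}

We write $\|\cdot\|_q$ for the $L^q$ norm. For a random matrix, this is the $L^q$ norm of its operator norm. We use standard facts on Hermite expansions and Wick products $\wick{\cdot}$ from~\cite{janson}. In particular, a real or complex polynomial $f$ of degree at most $d$ in Gaussian variables satisfies
\begin{equation}\label{eq:hyper}
\|f\|_q\le(q-1)^{d/2}\|f\|_2\qquad(q\ge2).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:easy}}

Let $\mathcal B$ be the set of triples $g'=(Q_1',Q_2',Q_3')$ of $r\times r$ matrices of norm at most one.

\begin{lemma}\label{lem:net}
(a) If $N\le r^2$ and $\cW$ is standard Gaussian and independent of the dictionary, then
\[
\EE\sup_{g'\in\mathcal B,\ \|\xi\|\le1}|\langle\cW,g'\cdot\cC(\xi)\rangle|\le Kr^{5/2}.
\]
(b) In model~\eqref{eq:model}, for each $\rho\in[0,1]$, with probability at least $1-e^{-r^2}$,
\[
\sup_{g'\in\mathcal B}\Big|\langle\cY,g'\cdot\cC\rangle-\rho\prod_{i=1}^3\Tr(Q_i^\top Q_i')\Big|\le Kr^{5/2}.
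\]
\end{lemma}

\begin{proof}
Both expressions are multilinear in at most four arguments. Each argument ranges over the unit ball of a normed space of dimension at most $r^2$. Each supremum is therefore at most twice the maximum over a product of $1/8$-nets, which has at most $17^{4r^2}$ points.

In (a), condition on $\cW$. Each term is centered Gaussian with variance at most $\|\cW\|^2$, so the expected maximum is at most $Kr\,\EE\|\cW\|$.

In (b), each term is a centered quadratic form in the $2r^3$ Gaussian variables $(\cC,\cW)$, and its matrix has norm at most one. By the Hanson--Wright inequality~\cite{vershynin}, its absolute value exceeds $u$ with probability at most $2\exp(-c\min\{u^2/r^3,u\})$. Take $u=Kr^{5/2}$ and apply a union bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
For the aligned encoding, project $y_0/\sqrt s$ onto the span of the dictionary. The core risk is at most $N/s\le r^2/s$.

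For the random-gauge encoding, let $\hat z_0$ be a point of the form $g'\cdot\cC(\xi')$, with $g'\in\Or^3$ and $\|\xi'\|=1$, that is nearest to $y_0/\sqrt s$. Comparing it with $z_0$ gives $\|\hat z_0-z_0\|^2\le2s^{-1/2}\langle\zeta_0,\hat z_0-z_0\rangle$, where $\zeta_0$ is the noise on the core. Since $\EE\langle\zeta_0,z_0\rangle=0$, Lem.~\ref{lem:net}(a) bounds the expectation by $Kr^{5/2}/\sqrt s$. The Bayes denoiser does at least as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

Let $\gamma$ be the standard Gaussian measure, with orthonormal Hermite basis $(\phi_\alpha)$. For a law $P$, put $Z_k=\sum_{|\alpha|=k}(\EE_P\phi_\alpha)\phi_\alpha$. Then $Z_0=1$, and $\EE_Pf=\sum_{k\le d}\EE_\gamma[Z_kf]$ for every polynomial $f$ of degree at most $d$. Norms of $Z_k$ are taken under $\gamma$.

\begin{lemma}[Projection of the score]\label{lem:projection}
Let $P$ be the law of a bounded random vector plus an independent nondegenerate Gaussian vector. Let $f$ be the $L^2(P)$ projection of $\nabla\log(dP/d\gamma)$ onto polynomial maps of degree at most $D$. Put $q_k=2\lceil2D/k\rceil$. If $\sum_{k=1}^{2D}e^k\|Z_k\|_{q_k}\le1/2$, then
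\[
\max\{\EE_P\|f\|^2,\ \EE_\gamma\|f\|^2\}\le4\varepsilon^2,
\qquad\text{where }\ \varepsilon^2=\sum_{k=1}^{D+1}k\|Z_k\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $1\le k\le2D$, let $q=q_k$, and let $q'=q/(q-1)$. Since $q-1\ge2D/k$, we have $(2q'-1)^D\le e^{2D/(q-1)}\le e^k$. H\"older's inequality and~\eqref{eq:hyper}, applied to each coordinate of $f$, give
\[
\big|\EE_\gamma[Z_k\|f\|^2]\big|\le\|Z_k\|_q\sum_i\|f_i\|_{2q'}^2\le e^k\|Z_k\|_q\,\EE_\gamma\|f\|^2 .
\]
Summing over $k$ shows that $\EE_P\|f\|^2\ge\frac12\EE_\gamma\|f\|^2$. Next, use that $f$ is a projection and integrate by parts, first under $P$ and then under $\gamma$:
\[
\EE_P\|f\|^2=\EE_P\big[\langle f(y),y\rangle-\operatorname{div}f(y)\big]
=\sum_{k=1}^{D+1}\EE_\gamma\langle\nabla Z_k,f\rangle
\le\varepsilon\,(\EE_\gamma\|f\|^2)^{1/2}.
\]
The last step holds because the $\nabla Z_k$ are orthogonal, with squared norms $k\|Z_k\|_2^2$. The two inequalities together prove the lemma.
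\end{proof}

\begin{lemma}[Hypercontractivity for invariants]\label{lem:half}
Let $Z$ be an $\Or^3$-invariant function on the primitive space that lies in the span of the Hermite polynomials of degree exactly $k$. If $m$ is a positive integer with $mk\le r$, then
\[
\|Z\|_{2m}\le4^k(2m)^{k/4}\|Z\|_2 .
\]
\end{lemma}

\begin{proof}
Write $Z=\wick{H}$, where $H$ is the top homogeneous part of $Z$. The polynomial $H$ is invariant. Let $\|\cdot\|_{q,\mathbb C}$ be the $L^q$ norm under the standard complex Gaussian measure. If $H(v)=\langle T,v^{\otimes k}\rangle$ with $T$ symmetric, then $\|Z\|_2^2=\|H\|_{2,\mathbb C}^2=k!\|T\|^2$. Also $Z(v)=\EE_{v'\sim\gamma}H(v+\mathrm iv')$, so Jensen's inequality gives
\begin{equation}\label{eq:complexify}
\|Z\|_{2m}\le2^{k/2}\|H\|_{2m,\mathbb C}=2^{k/2}\|H^m\|_{2,\mathbb C}^{1/m}.
\end{equation}

\emph{Graphs.} A vertex has either the type ``core'', which carries the colors $1,2,3$, or the type ``row $a$ of factor $i$'', which carries only the color $i$. A \emph{graph} is a set of typed vertices together with, for each color, a perfect matching of the vertices that carry it. Contracting indices along the edges of a graph $\Gamma$ defines a polynomial $H_\Gamma$. By the first fundamental theorem for $\Or$~\cite{gw}, these polynomials span the invariants. Disjoint union of graphs corresponds to multiplication.

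For a formal combination $R=\sum_\Gamma R_\Gamma\Gamma$ of isomorphism classes, put $H_R=\sum R_\Gamma H_\Gamma$ and
\[
\|R\|_\circ^2=\sum_\Gamma R_\Gamma^2\,|\Aut\Gamma|\,r^{e(\Gamma)},
\]
where $e(\Gamma)$ is the number of edges. We claim that if all graphs in $R$ have $d\le r$ vertices, then
\begin{equation}\label{eq:equivalence}
2^{-3d/4}\|R\|_\circ\le\|H_R\|_{2,\mathbb C}\le2^{3d/4}\|R\|_\circ .
\end{equation}
Indeed, the symmetric tensor of $H_R$ is $T=\sum_\sigma t_\sigma\delta_\sigma$. Here $\sigma$ ranges over graphs on the vertex set $\{1,\dots,d\}$, and $\delta_\sigma$ is the product of Kronecker deltas along the edges. Each of the $d!/|\Aut\Gamma|$ copies of $\Gamma$ has coefficient $t_\sigma=R_\Gamma|\Aut\Gamma|/d!$.

Tensors $\delta_\sigma$ with different assignments of types are orthogonal. For a fixed assignment, their Gram matrix is a Kronecker product over the three colors. The factor for a color carried by $2p$ vertices is the Gram matrix of perfect matchings of $2p$ points. Its diagonal entries are $r^p$, and its eigenvalues are $\prod_{(a,b)\in\lambda}(r+2b-a-1)$ for Young diagrams $\lambda$ with $p$ boxes~\cite{cm}. Since $2p\le r$, each factor in this product lies in $[r/2,2r]$. There are at most $3d/2$ edges in total. Hence the Gram matrix lies between $2^{-3d/2}$ and $2^{3d/2}$ times its diagonal. Replacing it by its diagonal in $d!\|T\|^2$ gives exactly $\|R\|_\circ^2$. This proves~\eqref{eq:equivalence}.

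\emph{Halving the degree.} Regard $R$ as a polynomial with one variable $x_\Lambda$ for each connected graph $\Lambda$. A graph with $m_\Lambda$ components isomorphic to $\Lambda$ has $\prod_\Lambda m_\Lambda!\,|\Aut\Lambda|^{m_\Lambda}$ automorphisms. Therefore $\|R\|_\circ$ is the $L^2$ norm of this polynomial when the $x_\Lambda$ are independent circular complex Gaussians with variances $|\Aut\Lambda|r^{e(\Lambda)}$.

Choose $R$ on $k$ vertices with $H_R=H$. Every component has at least two vertices, so $R$ has degree at most $k/2$ in the $x_\Lambda$. By~\eqref{eq:hyper}, $\|R^m\|_\circ^{1/m}\le(2m)^{k/4}\|R\|_\circ$. Apply~\eqref{eq:equivalence} to $R^m$ and to $R$:
\[
\|H^m\|_{2,\mathbb C}^{1/m}\le2^{3k/4}\|R^m\|_\circ^{1/m}\le2^{3k/2}(2m)^{k/4}\|Z\|_2 .
\]
Combining this with~\eqref{eq:complexify} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cycles}
(a) For Haar $h\in\Or$ and $j\ge1$, we have $\PP(|\Tr h^j|\ge ju)\le Ke^{-cu^2}$ for all $u\ge0$.

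(b) Let $L\ge1$, and let $p_1,\dots,p_k$ be random variables with $\|p_j\|_k\le Lj^3k^{3/2}$. Then the coefficient of $v^k$ in $\exp(\sum_jp_jv^j/j)$ has expectation at most $(12L\sqrt k)^k$.
\end{lemma}

\begin{proof}
(a) If $j\ge r/2$, then $|\Tr h^j|\le2j$. Otherwise $\EE\Tr h^j\in\{0,1\}$~\cite{de}. Multiplication by a reflection exchanges the two components of $\Or$ and changes $\Tr h^j$ by at most $2j$. The mean on each component is thus at most $1+j$ in absolute value. The function $\Tr h^j$ is $j\sqrt r$-Lipschitz in the Frobenius norm. On each component, a $1$-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-cru^2}$~\cite{meckes}. The claim follows.

(b) The coefficient equals $\frac1{k!}\sum_{\pi\in S_k}\prod_{o}p_{|o|}$, where $o$ ranges over the cycles of $\pi$. We have $\|p_j\|_k\le k(3L\sqrt k)^j$. By H\"older's inequality, the expectation is at most
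\[
(3L\sqrt k)^k\,\frac1{k!}\sum_{\pi}k^{\#\text{cycles}(\pi)}
=(3L\sqrt k)^k\binom{2k-1}{k}\le(12L\sqrt k)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Divide the core block of $y$ by $\sqrt{1+s}$, and let $P$ be the resulting law. This change of variables sends $\gamma_s$ to $\gamma$. Let $z_{\mathrm f}$ collect the factor blocks of $z$, and put $\rho^2=s/(1+s)$. For multi-indices $\alpha$ on the core and $\beta$ on the factors,
\[
\EE_P[\phi_\alpha\phi_\beta]=\rho^{|\alpha|}s^{|\beta|/2}\,\mu_{\alpha\beta},
\qquad
\mu_{\alpha\beta}=\EE\big[\phi_\alpha(z_0)\,z_{\mathrm f}^\beta/\sqrt{\beta!}\ \big|\ \text{dictionary}\big].
\]
Thus $\|Z_k\|_2^2\le s^ka_k$, where $a_k=\sum_{|\alpha|+|\beta|=k}\mu_{\alpha\beta}^2$ does not depend on $s$. Each $Z_k$ is invariant because $P$ is. Also $Z_1=0$, because $\EE z=0$.

We now bound the mean of $a_k$ over the dictionary. By Jensen's inequality, it suffices to do so for fixed $\xi$ and fixed factors. Then $\cC=\cC(\xi)$ is standard Gaussian. Expand the square using two independent gauges $g,g'$, and put $h_i=Q_i^\top Q_i'$. The Hermite polynomials of degree $a$ carry the $a$-th symmetric power of the defining representation, so
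\begin{equation}\label{eq:character}
\EE_{\cC}\sum_{|\alpha|=a}\phi_\alpha(g\cdot\cC)\,\phi_\alpha(g'\cdot\cC)=\Tr\operatorname{Sym}^a(h_1\otimes h_2\otimes h_3).
\end{equation}
The sum over $|\beta|=b$ contributes $(w\sum_i\Tr h_i)^b/b!$. For any matrix $B$, we have the formal identity $\sum_av^a\Tr\operatorname{Sym}^aB=\exp(\sum_jv^j\Tr B^j/j)$. Hence $\EE a_k$ is at most the expected coefficient in Lem.~\ref{lem:cycles}(b), with
\[
p_1=\prod_i\Tr h_i+w\sum_i\Tr h_i,
\qquad
p_j=\prod_i\Tr h_i^j\quad(j\ge2).
\]
The $h_i$ are independent and Haar, and $w\le1$. By Lem.~\ref{lem:cycles}(a), we may take $L$ to be an absolute constant. Apply Markov's inequality to $\sum_{k\ge1}a_k/(24L\sqrt k)^k$. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|Z_k\|_2^2\le\delta^{-1}(Ks\sqrt k)^k\qquad\text{for all $k\ge1$ and all $s>0$.}
\end{equation}

Work on this event. For $k\le2D$, we have $q_k\le8D/k$ and $(q_k/2)k\le4D\le r$. Lem.~\ref{lem:half} therefore gives
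\[
\sum_{k=1}^{2D}e^k\|Z_k\|_{q_k}\le\delta^{-1/2}\sum_{k\ge2}(Ks\sqrt D)^{k/2}\le\frac12,
\]
because $Ds^2\le c\delta$. For the same reason,
\[
\sum_{k=1}^{D+1}k\|Z_k\|_2^2\le\frac{Ks^2}{\delta}\sum_{k\ge2}k^2(Ks\sqrt D)^{k-2}\le\frac{Ks^2}{\delta}.
\]
Let $f$ be as in Lem.~\ref{lem:projection}. The map $m_D$ is the $L^2(P_s)$ projection of the Bayes denoiser, and $\mlin$ has degree one. By Tweedie's formula, $m_D-\mlin$ equals $s^{-1/2}f$ with its core block divided by $\sqrt{1+s}$. Lem.~\ref{lem:projection} now gives both displayed bounds. The statement about the core risk follows from the Pythagorean theorem in the core block.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
Put $t=sw$ and $\bar s=s(1+t)^3$. Reveal $\xi$ and the aligned factors to the denoiser, which can only lower the optimal risk. Then $\cC=\cC(\xi)$ is a known standard Gaussian core. Up to independent noise, the noisy factors are equivalent to $S_i=\sqrt t\,Q_i+W_i$, with standard Gaussian $r\times r$ matrices $W_i$. Let $P$ be the law of $y_0/\sqrt{1+s}$ given $\cC$ and $S=(S_1,S_2,S_3)$. By~\eqref{eq:character},
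\[
\EE\|Z_k\|_2^2=\rho^{2k}\,\EE\Tr\operatorname{Sym}^k(h_1\otimes h_2\otimes h_3).
\]
Now $h_i=Q_i^\top Q_i'$ is formed from two conditionally independent posterior samples given $S_i$. The three matrices $h_i$ are independent.

We compare the law of $h_i$ with Haar measure. Let $\EE_0$ denote expectation over a standard Gaussian matrix $V$. Put $L_Q=\exp(\sqrt t\langle V,Q\rangle-tr/2)$ and $\bar L=\EE_QL_Q$, with $Q$ Haar. For a Borel set $\mathcal A$, let $a=\EE_{Q,Q'}[L_QL_{Q'}\mathbf 1\{Q^\top Q'\in\mathcal A\}]$. Then $a\le\bar L^2$, and so
\[
\PP(h_i\in\mathcal A)=\EE_0[a/\bar L]\le(\EE_0a)^{1/2}
=\big(\EE_{\mathrm{Haar}}[e^{t\Tr h}\mathbf 1_{\mathcal A}]\big)^{1/2}
\le Ke^{Kt^2}\,\mathrm{Haar}(\mathcal A)^{1/4}.
\]
The last step uses Cauchy--Schwarz and Lem.~\ref{lem:cycles}(a). Applying Lem.~\ref{lem:cycles}(a) again gives $\|\Tr h_i^j\|_k\le Kj(1+t)\sqrt k$. By Lem.~\ref{lem:cycles}(b), $\EE\|Z_k\|_2^2\le(K\bar s\sqrt k)^k$.

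Let $\delta=K'D\bar s$ for a large constant $K'$. We may assume $\delta<1$, since otherwise the claim is trivial. As in~\eqref{eq:good}, with probability at least $1-\delta$ over $(\cC,S)$, we have $\|Z_k\|_2^2\le\delta^{-1}(K\bar s\sqrt k)^k$ for all $k\ge1$. On this event,~\eqref{eq:hyper} gives
\[
\sum_{k=1}^{2D}e^k\|Z_k\|_{q_k}\le\delta^{-1/2}\sum_{k\ge1}(KD\bar s)^{k/2}\le\frac12,
\qquad
\sum_{k=1}^{D+1}k\|Z_k\|_2^2\le1 .
\]
By Lem.~\ref{lem:projection} and Tweedie's formula, no polynomial of degree at most $D$ improves on the conditional core risk of $\mlin$ by more than $4/s\le4r$. That risk is at least $\|\cC\|^2/(1+s)^2$. Since $\|\cC\|^2$ has mean $r^3$ and variance $2r^3$, the averaged core risk is at least
\[
\frac{(1-\delta)r^3-\sqrt2\,r^{3/2}}{(1+s)^2}-4r\ \ge\ (1-KD\bar s)\,r^3 .
\]

For uniform subspaces we reveal something else. Fix a mode, with anchor $U_0$, aligned factor $U$ and gauge $Q$. The matrix $O=U_0QU_0^\top+I-U_0U_0^\top$ is orthogonal, and $U'=OUQ^\top$ is the aligned basis of $O\operatorname{span}(U)$. By uniformity, $U'$ is independent of $Q$ and has the law of $U$. Reveal $\xi$ and $U'$, and put $B=U_0^\top U'$. The encoded factor is
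\[
UQ^\top=U_0Q^\top B+(I-U_0U_0^\top)U',
\]
so its noisy version is equivalent to $\sqrt{sw}\,Q^\top B+W$, with $W$ standard Gaussian. The matrix $B$ has the singular values of an $r\times r$ corner of a Haar matrix in $\mathrm O(n)$. Concentration on the sphere and a net give $\|B\|^2\le\omega:=Kr/n$ with probability at least $1-e^{-r}$. On that event, the observation can be simulated from $\sqrt{sw\omega}\,Q^\top+W$: multiply on the right by $B/\sqrt\omega$ and add independent Gaussian noise. The previous argument then applies with $t=sw\omega$. The failure probability $3e^{-r}\le Ks$ is absorbed in the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

\begin{proof}[Proof of (a)]
The exact reverse process is $\theta^\star_j=s_jz+B_{s_j}$, with $B$ a standard Brownian motion. Let $\mathcal R_D(s)$ and $\mathcal R(s)$ be the risks of $m_D$ and of the Bayes denoiser. Given $z$, the exact increment is $\mathcal N(\Delta_jz,\Delta_jI)$. Its expected divergence from the increment in~\eqref{eq:sampler} is at most $\Delta_j\mathcal R_D(s_j)/2+r^3\Delta_j^2/4$. The mutual information between $z$ and the exact path is $\frac12\int_0^{s_*}\mathcal R$~\cite{gsv}. The chain rule gives
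\[
\mathrm{KL}(\theta^\star\,\|\,\theta)\le\frac12\sum_j\Delta_j\mathcal R_D(s_j)-\frac12\int_0^{s_*}\mathcal R(s)\,ds+\frac{r^3}4\sum_j\Delta_j^2 .
\]
The function $\mathcal R_D$ is nonincreasing, because adding noise and averaging over it does not raise the degree. As the mesh tends to zero, the right side therefore tends to $\frac12\int_0^{s_*}(\mathcal R_D-\mathcal R)$.

Write $z=\bar z+\beta v$ with $\beta\in\{\pm1\}$. Projection onto $v$ reduces denoising to estimating $\beta$ from $u=\beta+\tau^{-1/2}G$, where $\tau=s\|v\|^2$ and $G\sim\mathcal N(0,1)$. Let $e_D(\tau)$ be the excess risk of the best polynomial of degree at most $D$ in this scalar problem. The limit above is at most $\frac12\int_0^\infty e_D(\tau)\,d\tau$.

Polynomials are dense in $L^2$ of a finite Gaussian mixture, so $e_D(\tau)\to0$ for each $\tau$. The estimator $(3u-u^3)/2$ has risk $O(\tau^{-2})$ for $\tau\ge1$. Hence $e_D(\tau)\le\min\{1,K\tau^{-2}\}$ for $D\ge3$. By dominated convergence, $\varepsilon_D:=\frac12(\int_0^\infty e_D)^{1/2}\to0$. Pinsker's inequality and data processing prove (a).
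\end{proof}

\begin{proof}[Proof of (b)]
Write $s=s_*$, and apply Thm.~\ref{thm:barrier} with $\delta=s\sqrt D\to0$. Let $\theta^{\mathrm{lin}}$ follow~\eqref{eq:sampler} with $\mlin$ in place of $m_D$. This is the exact reverse process for a white-noise core and zero factors, so $\theta^{\mathrm{lin}}_j/\sqrt{s_j}\sim\gamma_{s_j}$ for $j\ge1$. With probability at least $1-\delta$ over the dictionary,
\[
\mathrm{KL}(\theta^{\mathrm{lin}}\,\|\,\theta)\le\frac12\sum_{j\ge1}\Delta_j\,\EE_{\gamma_{s_j}}\|m_D-\mlin\|^2\le\frac{Ks^2}{\delta}\le Ks\to0 .
\]
The step $j=0$ contributes nothing, because both drifts vanish there. We may therefore replace the input to the final step by $y\sim\gamma_s$, independent of the dictionary. This changes $\EE\hat p$ by $o(1)$.

The posterior probability of $\cX_1$ is $pe^{\lambda_1}/(pe^{\lambda_1}+(1-p)e^{\lambda_2})$, where
\[
\lambda_a=\log\EE_g\exp\big(\sqrt s\,\langle y,g\cdot x_a\rangle\big)-\frac s2\|\cC_a\|^2
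\]
and $x_a$ is the aligned primitive of $\cX_a$. The law of $\lambda_1-\lambda_2$ is symmetric. It remains to show that $|\lambda_1-\lambda_2|\to\infty$ in probability.

Write $\cC_1=R\bar\cC$ with $\|\bar\cC\|=1$. The radius $R$ is independent of $(\bar\cC,\cC_2,y)$. It has a chi distribution, whose density is at most one. Let $b=\max_g|\langle y_0,g\cdot\bar\cC\rangle|$. Lem.~\ref{lem:net}(a) gives $\EE b\le Kr$. Since $rs\to\infty$, we have $b\le\sqrt s\,r^{3/2}/4$ with probability $1-o(1)$. On this event, for all $R\ge r^{3/2}/2$,
\[
\frac{\partial\lambda_1}{\partial R}\le\sqrt s\,b-sR\le-\frac{sr^{3/2}}4 .
\]
Also $R\ge r^{3/2}/2$ with probability $1-o(1)$. For each fixed $u$, it follows that
\[
\PP(|\lambda_1-\lambda_2|\le u)\le\frac{8u}{sr^{3/2}}+o(1)\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

A \emph{Ginibre family} means $r$ independent $r\times r$ matrices with independent $\mathcal N(0,1/r)$ entries. For matrices $b_1,\dots,b_r$, put
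\[
\nu(b)^2=\max\Big\{\Big\|\sum_ib_ib_i^\top\Big\|,\ \Big\|\sum_ib_i^\top b_i\Big\|\Big\}.
\]
The standard norm bound for Gaussian matrices~\cite{vershynin} gives $\|G_1\|_{2r}\le K$ and $\|\nu(G)\|_{2r}\le K\sqrt r$ for a Ginibre family $G$.

We also use Gaussian decoupling. Let $\Phi$ be a matrix-valued $d$-linear map, and let $V_1,\dots,V_d$ be independent copies of a centered Gaussian vector. Put $V=d^{-1/2}\sum_jV_j$. Conditional expectation acts on a Wick product by projecting each factor~\cite{janson}, so $\EE[\Phi(V_1,\dots,V_d)\mid V]=d^{-d/2}\wick{\Phi(V,\dots,V)}$. Jensen's inequality gives
\begin{equation}\label{eq:decouple}
\|\wick{\Phi(V,\dots,V)}\|_{2r}\le d^{d/2}\,\|\Phi(V_1,\dots,V_d)\|_{2r}.
\end{equation}

The next lemma is a real version of an inequality in~\cite{ht,pisier}.

\begin{lemma}\label{lem:khintchine}
Let $G$ be a Ginibre family, and let $b_i$ be fixed $m\times m$ matrices with $rm\le e^{6r}$. Then $\|\sum_iG_i\otimes b_i\|_{2r}\le K\nu(b)$.
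\end{lemma}

\begin{proof}
Write $\hat b=\left(\begin{smallmatrix}0&b\\ b^\top&0\end{smallmatrix}\right)$. Our matrix is a submatrix of $S=\sum_i\hat G_i\otimes\hat b_i$. By Wick's formula,
\[
\EE\Tr S^{2r}=\sum_\pi\omega(\pi)\sum_{i\sim\pi}\Tr(\hat b_{i_1}\cdots\hat b_{i_{2r}}).
\]
Here $\pi$ ranges over pairings of $2r$ points, and $i\sim\pi$ means that paired indices are equal. The weights satisfy $\omega(\pi)\ge0$ and $\sum_\pi\omega(\pi)=\EE\Tr\hat G_1^{2r}$. Buchholz's inequality~\cite{buchholz} states that, for symmetric matrices and any pairing, the inner sum is at most $\Tr(\sum_i\hat b_i^2)^r$ in absolute value. Thus $\EE\|S\|^{2r}\le4rm\,\nu(b)^{2r}\,\EE\|G_1\|^{2r}$. Take $2r$-th roots.
\end{proof}

\begin{lemma}[Norm of a star]\label{lem:star}
Let $G,H$ be independent Ginibre families, and let $\tilde A=r^{-1/2}\sum_iG_i\otimes H_i$. Let $B_1,\dots,B_\ell$ be fixed $m\times m$ matrices of norm at most one. If $\ell\le r$ and $r^{\ell+1}m\le e^{6r}$, then, on $(\RR^r)^{\otimes(\ell+1)}\otimes\RR^m$,
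\[
\Big\|\sum_{j=1}^\ell\tilde A_{0j}\otimes B_j\Big\|_{2r}\le K\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Let $\vartheta<\infty$ be the supremum of the left side over all such $B_j$. The sum equals $\sum_iG_i\otimes b_i$, where $b_i=r^{-1/2}\sum_j(H_i)_j\otimes B_j$ and $(H_i)_j$ acts on site $j$. Applying Lem.~\ref{lem:khintchine} conditionally on $H$ bounds its norm by $K\|\nu(b)\|_{2r}$. Put $A_H=r^{-1/2}\sum_i\wick{H_i\otimes H_i^\top}$. Since $\EE[H_i\otimes H_i^\top]=F/r$,
\[
\sum_ib_ib_i^\top=\sum_j\Big(\frac1r\sum_iH_iH_i^\top\Big)_j\otimes B_jB_j^\top
+\sum_j\sum_{j'\ne j}\Big(\frac Fr+\frac{A_H}{\sqrt r}\Big)_{jj'}\otimes B_jB_{j'}^\top .
\]
The first sum has $L^{2r}$ norm at most $K\ell$. The terms containing $F$ contribute at most $\ell^2/r\le\ell$.

For fixed $j$, apply~\eqref{eq:decouple} to $\sum_{j'\ne j}(A_H)_{jj'}\otimes B_jB_{j'}^\top$. The result is again a star, with center $j$, fewer than $\ell$ leaves, and coefficients of norm at most one. This sum therefore has $L^{2r}$ norm at most $2\vartheta$. The terms containing $A_H$ contribute at most $2\ell\vartheta/\sqrt r\le2\sqrt\ell\,\vartheta$ in total.

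The same bounds hold for $\sum_ib_i^\top b_i$, since $(H_i^\top)$ is also a Ginibre family. Hence $\vartheta^2\le K(\ell+\sqrt\ell\,\vartheta)$, which gives $\vartheta\le K\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Choose $K_1$ large relative to $K_0$, so that $\ell\le r/\log r$. The matrix $M$ then has dimension at most $(2r^2)^{\ell+1}\le e^{6r}$. This gives the running time and the dimension hypotheses of the two lemmas.

\emph{Signal and noise.} First suppose that $g$ is the identity. The normalized slices $C_i$ and $Y_i$ form two Ginibre families with entrywise correlation $\rho$. Put $q=r^{-1/2}\sum_ae_a\otimes e_a$. Then
\[
\EE[C_i\otimes Y_i]=\EE[C_i^\top\otimes Y_i^\top]=\rho\,qq^\top,
\qquad
\EE[C_i\otimes Y_i^\top]=\EE[C_i^\top\otimes Y_i]=\rho F/r .
\]
We have
\[
A(\cC)\otimes A(\cY)=\frac1r\sum_{i,i'}\wick{C_i\otimes C_i^\top}\otimes\wick{Y_{i'}\otimes Y_{i'}^\top}.
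\]
The product formula for Wick products splits this into terms with two, one, or no contractions between $\cC$ and $\cY$. Any contraction forces $i=i'$.

There are two terms with two contractions. Pairing the registers within each site gives $\rho^2qq^\top\otimes qq^\top$. Pairing them across the sites gives $\rho^2r^{-2}$ times a permutation matrix, which contributes at most $\ell/r^2$ to $M$.

There are four terms with one contraction. Up to an ordering of registers, each is the Kronecker product of a matrix of norm at most one with $r^{-1}\sum_i\wick{C_i\otimes Y_i}$, where either slice may be transposed. By~\eqref{eq:decouple} and Lem.~\ref{lem:khintchine},
\begin{equation}\label{eq:second}
\Big\|\frac1r\sum_i\wick{C_i\otimes Y_i}\Big\|_{2r}\le\frac K{\sqrt r},
\end{equation}
and likewise with transposes. These terms contribute at most $K\ell/\sqrt r\le K\sqrt\ell$ to $M$.

For the term with no contraction, apply~\eqref{eq:decouple} with $d=4$ to the whole sum over $j$. Its $L^{2r}$ norm is at most $16$ times that of $\sum_j\tilde A_{0j}\otimes\tilde A'_{0j}\otimes E_j$, where $\tilde A$ and $\tilde A'$ are independent copies of the matrix in Lem.~\ref{lem:star}. Condition on $\tilde A'$ and use that lemma with $B_j=\tilde A'_{0j}\otimes E_j/\|\tilde A'\|$. Since $\|\tilde A'\|_{2r}\le K$ by Lem.~\ref{lem:khintchine}, this term also contributes at most $K\sqrt\ell$.

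We have shown that
\[
M=qq^\top\otimes J+\Xi,\qquad J=\rho^2\sum_{j=1}^\ell(qq^\top\otimes E)_j,\qquad\|\Xi\|_{2r}\le K\sqrt\ell .
\]
Testing $J$ on $(q\otimes(e_1+e_2)/\sqrt2)^{\otimes\ell}$ gives $\|J\|\ge\rho^2\ell/2$. For large $K_0$, Markov's inequality gives $\|\Xi\|\le\|J\|/100$ with probability at least $1-e^{-2r}$.

\emph{General gauge.} We have $A(g\cdot\cT)=(Q_2\otimes Q_3)A(\cT)(Q_3\otimes Q_2)^\top$. Let $O=I\otimes(Q_2\otimes e_1e_1^\top+Q_3\otimes e_2e_2^\top)$, an orthogonal matrix on one leaf. Applying $g$ to $\cY$ multiplies $M$ on the left by $(I\otimes Q_2)\otimes O^{\otimes\ell}$, and on the right by the transpose of $(I\otimes Q_3)\otimes O^{\otimes\ell}$. Since $g^{-1}\cdot\cY$ follows the model with the identity gauge, in general
\begin{equation}\label{eq:spike}
M=q_2q_3^\top\otimes J'+\Xi',\qquad\|\Xi'\|\le\|J'\|/100,\qquad q_i=(I\otimes Q_i)q .
\end{equation}
The reshaping in Step 3 sends $q_i$ to $Q_i/\sqrt r$.

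\emph{Rounding.} Let $u$ be a top left singular vector of $M$. From~\eqref{eq:spike},
\[
0.99\|J'\|\le\|M^\top u\|\le\|J'\|\,\|(q_2^\top\otimes I)u\|+0.01\|J'\|.
\]
Let $\bar u$ be $u$ reshaped with $r^2$ rows. Then $\bar u\bar u^\top$ has trace one and $q_2^\top\bar u\bar u^\top q_2\ge0.96$. All its eigenvalues except the largest are at most $0.04$. Its top eigenvector $\hat q$ therefore satisfies $\langle\hat q,q_2\rangle^2\ge0.92$.

For one choice of sign, the reshaped vector $\sqrt r\,\hat q$ is within squared Frobenius distance $0.1r$ of $\pm Q_2$. Passing to a nearest orthogonal matrix at most doubles the distance. With $\tau_i=\Tr(Q_i^\top\hat Q_i)/r$, we obtain $|\tau_2|\ge0.8$. In the same way, $|\tau_3|\ge0.8$.

\emph{The sweep.} By Lem.~\ref{lem:net}(b), uniformly over $\hat g\in\Or^3$,
\[
\Big|\frac{\langle\cY,\hat g\cdot\cC\rangle}{\rho r^3}-\tau_1\tau_2\tau_3\Big|\le\eta:=\frac K{\rho\sqrt r},
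\]
and $\eta\le1/20$ when $K_1$ is large. Comparing the first update with the choices $\pm Q_1$ gives $\tau_1\tau_2\tau_3\ge|\tau_2\tau_3|-2\eta>0$. Hence $|\tau_1|\ge1-4\eta\ge0.8$. The same argument applies to the other two updates. At the end, $\tau_1\tau_2\tau_3\ge1-12\eta$. Lem.~\ref{lem:net}(b) with $\rho=1$ now gives
\[
\|\hat g\cdot\cC-g\cdot\cC\|^2\le2r^3(1-\tau_1\tau_2\tau_3)+Kr^{5/2}\le\frac{Kr^3}{\rho\sqrt r}.
\]
The total failure probability is at most $e^{-2r}+2e^{-r^2}\le e^{-r}$.

\emph{One known rotation.} If $Q_1$ is known, let $Y_i$ be the normalized slices of $\cY\times_1Q_1^\top$. Replace~\eqref{eq:star} by the $r^2\times r^2$ matrix $M=r^{-1}\sum_iC_i\otimes Y_i$. Its mean is $\rho\,q_2q_3^\top$. By~\eqref{eq:second}, the decomposition~\eqref{eq:spike} holds with the scalar $J'=\rho$, with probability at least $1-e^{-2r}$, as soon as $\rho^2\ge K_1/r$. The rounding and the sweep are unchanged, and the cost is $O(r^6)$.
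\end{proof}

\end{document}
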